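# Mode Connecting from a Two-Point Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator with Gaussian input cannot reproduce a distribution whose support consists of separated pieces. Armandpour, Sadeghian, Li and Zhou quantified this with a lower bound on the total variation distance. Their proof quotes the Gaussian isoperimetric inequality and then solves a min–max problem by cases. We give a simpler, self-contained proof. One comparison of two integrals replaces the min–max problem. The required Gaussian inequality is proved directly, by applying the second derivative test to one function of two points. The constant is unchanged and sharp, and the bound holds even if only the mass missing from the modes is counted. We also shorten the proof of the same authors' theorem on guide functions.

## 1. Introduction

Many generative models produce samples by passing a Gaussian vector through a Lipschitz network. If the data lie on several separated manifolds, the network must either neglect some of them or place samples in the gaps. Armandpour et al. [2] call the second failure *mode connecting*. Their Theorem 1 bounds the resulting error from below and motivates their use of one generator per region of a partition. This theorem is our main subject.

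The proof in [2] has two layers. The first is the Gaussian isoperimetric inequality, which is cited. The second minimizes the maximum of two functions over an interval. This involves excluding interior local minima, evaluating both endpoints, locating the crossing point, and comparing the three candidates. We remove this optimization and prove the first layer by elementary calculus.

This paper offers:

- A derivation of the bound from a two-set Gaussian inequality, using one comparison of integrals.
- A short proof of that inequality. Beyond calculus, it uses only inner regularity of measures and the fact that Gaussian averages solve the heat equation.
- A short, independent proof of Theorem 3 of [2], which says that their guide has no spurious local optima.

## 2. Mode connecting problem

Let $\gamma$ be the law of $Z\sim\mathcal N(0,I_n)$. Let $\Phi$ be the standard normal distribution function, with $\Phi(-\infty)=0$. As in the proof in [2], $d_{TV}(P,Q)$ denotes the total mass of $|P-Q|$.

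**Theorem 1.** *Let $p_{\rm data}$ be concentrated on disjoint nonempty Borel sets $\mathcal M_1,\dots,\mathcal M_k\subset\mathbb R^d$ (for instance manifolds), where $k\ge2$. Let $G:\mathbb R^n\to\mathbb R^d$ be $c$-Lipschitz with $c>0$, and let $p_{\rm model}$ be the law of $G(Z)$. Put*

$$\pi_i=p_{\rm data}(\mathcal M_i),\qquad p_i=p_{\rm model}(\mathcal M_i),\qquad \pi_i^*=\min(\pi_i,1-\pi_i),$$

$$d_i=\operatorname{dist}\Big(\mathcal M_i,\bigcup_{j\ne i}\mathcal M_j\Big),\qquad \delta=\max_i\Big\{\pi_i^*-\Phi\big(\Phi^{-1}(\pi_i^*)-d_i/c\big)\Big\}.$$

*Then*

$$d_{TV}(p_{\rm data},p_{\rm model})\ \ge\ \sum_i|\pi_i-p_i|\ \ge\ \sum_i(\pi_i-p_i)_+\ \ge\ \delta. \tag{1}$$

Since $\Phi$ is strictly increasing, $\delta>0$ exactly when $d_i>0$ and $\pi_i^*>0$ for some $i$.

The statement in [2] is (1) without the sum of positive parts. That sum equals $p_{\rm data}(E)-p_{\rm model}(E)$, where $E$ is the union of those $\mathcal M_i$ with $\pi_i>p_i$. Hence $\delta$ is also a lower bound for the other common normalization of total variation, $\sup_E|p_{\rm data}(E)-p_{\rm model}(E)|$, which is half as large.

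## 3. Related work

**Disconnected supports.** Khayatkhoei et al. [11] studied the difficulty of fitting disconnected manifolds with a continuous generator. Tanielian et al. [15] used Gaussian isoperimetry to bound the precision of a Lipschitz generator. For two manifolds, Salmona et al. [13] bounded the total variation in its supremum normalization, with $d_i/(2c)$ in place of $d_i/c$. We follow [2, 13, 15] in pulling the modes back to the latent space. All three papers quote the isoperimetric inequality.

**Gaussian isoperimetry.** The inequality is due to Sudakov and Tsirel'son [14] and Borell [7], who obtained it from isoperimetry on the sphere. Bobkov [6] proved a functional form using the discrete cube and the central limit theorem. Bakry and Ledoux [3] proved this form by semigroup interpolation, and Barthe and Ivanisvili [5] by optimal control. Ledoux [12] gave another short semigroup argument. Proofs that yield a perimeter bound need a further integration to reach sets at a positive distance.

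**Maximum principles.** The closest work to ours is Borell's proof of Ehrhard's inequality [8], streamlined by Barthe and Huet [4]. A recent account of that route appears in [16, Appendix L.4]. The idea of applying a maximum principle to $\Phi^{-1}$ of a heat flow is Borell's. Our rescaling in time is suggested by the reverse isoperimetric gradient bound of [3]. Comparing periodic solutions at two points, at a first time of contact, is a standard technique that we take from Clutterbuck [9] and Andrews and Clutterbuck [1]. We combine these ideas to reach separated sets directly, and we assume no theorem from these papers.

## 4. Method

We first state the Gaussian inequality and construct the flow that proves it. We then turn to the guide function, and finally compare the argument with Borell's. The proofs of the numbered statements are in Appendix A.

### 4.1 Separated sets

The following lemma is the classical Gaussian isoperimetric inequality, written symmetrically in two sets.

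**Lemma 2.** *Let $A,B\subset\mathbb R^n$ be Borel sets at distance at least $r>0$. If $a,b\in\mathbb R$ satisfy $\gamma(A)\ge\Phi(a)$ and $\gamma(B)\ge\Phi(b)$, then $a+b\le-r$.*

**The flow.** Fix $\varepsilon>0$ and put $\sigma_t=\sqrt{t+\varepsilon^4}$. Let $f$ be a continuous function on $\mathbb R^n$ that is periodic in every coordinate. We call the function $u$ defined by

$$\Phi\Big(\frac{u(t,x)}{\sigma_t}\Big)=\mathbb E\,\Phi\Big(\frac{f(x+\sqrt t\,Z)}{\varepsilon^2}\Big) \tag{2}$$

the *flow* of $f$.

*Property 1.* We have $u(0,\cdot)=f$. On $[0,1]\times\mathbb R^n$, the function $u$ is bounded, continuous, and has the periods of $f$. Indeed, $f$ is bounded, so the right side of (2) is continuous and stays in a compact subinterval of $(0,1)$.

*Property 2.* For $t>0$, the function $u$ is smooth and

$$2\,\partial_tu=\Delta u+\frac{u\,(1-|\nabla u|^2)}{\sigma_t^2}. \tag{3}$$

To check this, put $h=u/\sigma_t$. By (2), $\Phi(h)$ is smooth and satisfies $2\partial_t\Phi(h)=\Delta\Phi(h)$. Since $\Phi''(h)=-h\Phi'(h)$, this reads $2\partial_th=\Delta h-h|\nabla h|^2$. Now substitute $u=\sigma_th$ and use $2\sigma_t'=1/\sigma_t$.

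The last term of (3) vanishes when $|\nabla u|=1$, which is the slope of the distance function. This is why two flows preserve an inequality of the form $u(x)+v(y)\le|x-y|-r$. At $t=1$ and $x=y=0$, that inequality gives Lemma 2 as $\varepsilon\to0$.

### 4.2 The guide

In [2], the $i$th generator is steered towards its region by the penalty

$$R_i(x)=\sum_{j=1}^k\langle w_j-w_i,\phi(x)\rangle_+ .$$

Here $\phi$ is a feature map and $w_1,\dots,w_k\in\mathbb R^d$ are the rows of the last layer. Where $R_i$ is not differentiable, $\nabla R_i$ is computed as in [2], by giving $(\cdot)_+$ slope zero at zero.

**Theorem 3.** *Suppose that $\phi:\mathbb R^d\to\mathbb R^d$ is $C^1$ and that $|\phi(x)-\phi(y)|\ge c_0|x-y|$ for all $x,y$, where $c_0>0$. Then each set $A_i=\{R_i=0\}$ is connected, and every local optimum of $R_i$ is a global minimum. Moreover, there is $b_0>0$ such that $|\nabla R_i|\ge b_0$ outside $A_i$ for every $i$.*

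### 4.3 Connection to Ehrhard's inequality

Borell's route [4, 8] evolves three functions to prove an inequality for Minkowski combinations of sets. It controls them at infinity and passes from smooth functions to indicators. Isoperimetry then follows by taking one set to be a large ball and using the asymptotics of its Gaussian measure.

Here the explicit function $|x-y|$ does the work of the ball. We need no third flow, no Minkowski combination and no tail asymptotics. Periodicity supplies compactness, and the initial data are unsmoothed distance functions.

## 5. Examples

### 5.1 Toy dataset

Let $p_{\rm data}$ put mass $\Phi(m)\le\frac12$ at $-D<0$ and the remaining mass at $0$. Take

$$G(z)=\max\{-D,\min\{0,c(z-m)\}\},\qquad z\in\mathbb R.$$

Then $p_1=\Phi(m-D/c)$ and $p_2=\pi_2$, so both sums in (1) equal $\delta$. Their lower bound is therefore sharp.

### 5.2 Identity generator

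Let $G$ be the identity. Let $\mathcal M_1=A$ and $\mathcal M_2=B$ be nonempty open sets at distance $r>0$ with $\gamma(B)\ge\frac12$, and choose $\pi_2=\gamma(B)$. The bound $\sum_i|\pi_i-p_i|\ge\delta$ then rearranges to

$$\Phi^{-1}(\gamma(A))+\Phi^{-1}(\gamma(B))\le-r.$$

Thus any self-contained proof of Theorem 1 must also establish sharp Gaussian isoperimetry for these sets.

## 6. Conclusion

The mode connecting bound follows from one maximum principle and one comparison of integrals. A reader who accepts Gaussian isoperimetry, as [2] does, needs only the first proof in Appendix A. The second proof, together with Section 4.1, removes that dependence.

## Appendix A. Proofs

**Theorem 1 (restated).** $d_{TV}(p_{\rm data},p_{\rm model})\ge\sum_i|\pi_i-p_i|\ge\sum_i(\pi_i-p_i)_+\ge\delta$.

*Proof.* The first inequality holds because the $\mathcal M_i$ are disjoint, and the second is immediate. For the third, we may assume $\delta>0$. Choose $i$ attaining $\delta$, and put $r=d_i/c>0$ and $m=\Phi^{-1}(\pi_i^*)\in(-\infty,0]$.

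The sets $\mathcal M_i$ and $\bigcup_{j\ne i}\mathcal M_j$ have data masses $\Phi(m)$ and $\Phi(-m)$, in some order. Let $A$ and $B$ be their preimages under $G$, with $A$ corresponding to $\Phi(m)$. Since $G$ is $c$-Lipschitz, $A$ and $B$ are at distance at least $r$. Define $s,s'\in[0,\infty]$ by

$$\Phi(m-s)=\min\{\gamma(A),\Phi(m)\},\qquad \Phi(-m-s')=\min\{\gamma(B),\Phi(-m)\}.$$

Then $s+s'\ge r$. This is Lemma 2 if both are finite, and is trivial otherwise. Hence

$$\begin{aligned}
\sum_j(\pi_j-p_j)_+&\ \ge\ \big(\Phi(m)-\gamma(A)\big)_++\big(\Phi(-m)-\gamma(B)\big)_+\\
&\ =\ \int_0^s\Phi'(m-\tau)\,d\tau+\int_0^{s'}\Phi'(m+\tau)\,d\tau\\
&\ \ge\ \int_0^{s+s'}\Phi'(m-\tau)\,d\tau\ \ge\ \Phi(m)-\Phi(m-r)\ =\ \delta .
\end{aligned}$$

The passage to the last line uses $\Phi'(m+\tau)\ge\Phi'(m-s-\tau)$ for $\tau\ge0$, which holds because $m\le0$. If $s=\infty$, it simply discards the second integral. ∎

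**Lemma 2 (restated).** *If $\operatorname{dist}(A,B)\ge r>0$, $\gamma(A)\ge\Phi(a)$ and $\gamma(B)\ge\Phi(b)$, then $a+b\le-r$.*

*Proof.* By lowering $a$ and $b$ arbitrarily little and using inner regularity, we may assume that $A$ and $B$ are compact, with $\gamma(A)>\Phi(a)$ and $\gamma(B)>\Phi(b)$. Put

$$N=r+\operatorname{diam}(A\cup B),\qquad F(x)=\operatorname{dist}(x,A+N\mathbb Z^n).$$

Then $F$ is periodic and 1-Lipschitz, with $F=0$ on $A$ and $F\ge r$ on $B$.

Fix $0<\varepsilon<r/4$. Let $u$ and $v$ be the flows (2) of $\varepsilon-F$ and $\varepsilon-r+F$, respectively. We claim that

$$H(t,x,y):=u(t,x)+v(t,y)-|x-y|+r-(3+t)\varepsilon<0 \tag{4}$$

for all $t\in[0,1]$ and $x,y\in\mathbb R^n$. At $t=0$ we have $H\le-\varepsilon$, because $F$ is 1-Lipschitz.

Suppose that (4) fails. By Property 1, the set $\{H\ge0\}$ is compact modulo simultaneous translations of $x$ and $y$ by $N\mathbb Z^n$. It therefore contains a point $(t,x,y)$ with least $t$, and $t>0$. At this point $H=0$, $\partial_tH\ge0$, and $(x,y)$ maximizes $H(t,\cdot,\cdot)$. Below, $u$ is evaluated at $(t,x)$ and $v$ at $(t,y)$.

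Moving $x$ and $y$ together leaves $|x-y|$ fixed. The first and second derivative tests thus give $\nabla u+\nabla v=0$ and $\Delta u+\Delta v\le0$. By (3),

$$2\varepsilon\ \le\ 2\,\partial_t(u+v)\ \le\ \frac{(u+v)\,(1-|\nabla u|^2)}{\sigma_t^2}. \tag{5}$$

Moving $x$ alone gives $u(t,x')-u(t,x)\le|x'-y|-|x-y|$ for all $x'$. If $x\ne y$, this forces $|\nabla u|=1$. If $x=y$, it forces $|\nabla u|\le1$, while $H=0$ gives $u+v\le4\varepsilon-r<0$. Either way, the right side of (5) is at most zero. This contradiction proves (4).

Finally, since $F=0$ on $A$, (2) shows that for small $\varepsilon$,

$$\Phi\big(u(1,0)/\sigma_1\big)\ge\Phi(1/\varepsilon)\,\gamma(A)\ge\Phi(a).$$

So $u(1,0)\ge\sigma_1a$. In the same way, $F\ge r$ on $B$ gives $v(1,0)\ge\sigma_1b$. Now (4) at $(1,0,0)$ yields

$$\sqrt{1+\varepsilon^4}\,(a+b)<4\varepsilon-r.$$

Letting $\varepsilon\to0$ completes the proof. ∎

**Theorem 3 (restated).** *If $\phi$ is $C^1$ and $|\phi(x)-\phi(y)|\ge c_0|x-y|$, then $A_i$ is connected, every local optimum of $R_i$ is a global minimum, and $|\nabla R_i|\ge b_0>0$ outside $A_i$.*

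*Proof.* Difference quotients show that all singular values of the Jacobian $J(x)$ of $\phi$ are at least $c_0$. To see that $\phi$ is onto, we borrow the minimization step from the textbook proof of the inverse function theorem [10]. For any $y$, the function $|\phi(x)-y|^2$ tends to infinity with $|x|$, so it has a minimizer $x$. There $J(x)^{\mathsf T}(\phi(x)-y)=0$, and hence $\phi(x)=y$. Thus $\phi$ is a bijection with a $1/c_0$-Lipschitz inverse.

For any $x$, the continuous path $x_s=\phi^{-1}(s\phi(x))$, $s\ge0$, satisfies

$$x_1=x,\qquad R_i(x_s)=s\,R_i(x).$$

If $x\in A_i$, this path joins $x$ to $\phi^{-1}(0)$ within $A_i$, so $A_i$ is connected. If $x\notin A_i$, then $R_i$ is strictly increasing along the path, so $x$ is not a local optimum. All local optima therefore lie in $A_i$, where $R_i$ takes its minimum value $0$.

For $x\notin A_i$, let $w$ be the sum of the vectors $w_j-w_i$ over those $j$ with $\langle w_j-w_i,\phi(x)\rangle>0$. Then $\langle w,\phi(x)\rangle=R_i(x)>0$, so $w\ne0$. The function $R_i-\langle w,\phi\rangle$ is nonnegative and vanishes at $x$. Hence $\nabla R_i(x)=J(x)^{\mathsf T}w$ if $R_i$ is differentiable at $x$, and the convention of Section 4.2 gives the same formula otherwise. Thus $|\nabla R_i(x)|\ge c_0|w|$. Only finitely many nonzero vectors $w$ can occur, which gives $b_0$. ∎
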